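\documentclass[10pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Optimal Coarse Space Constant and Limiting Convergence Factor of the
Weak Galerkin Augmented Subspace Scheme on Uniform Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The augmented subspace scheme for weak Galerkin (WG) eigenvalue problems is known
to contract by a factor of order $H^2$, where $H$ is the coarse mesh size. We
determine the coefficient of $H^2$ for the Dirichlet Laplacian on a rectangle,
with a coarse mesh of squares of side $\tau=H/\sqrt2$ cut by diagonals. First we
prove that the linear finite element solution of the Poisson equation satisfies
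$\|\nabla(u-u_H)\|\le c_*\tau\|f\|$ for every $\tau$ and every choice of
diagonals, where $c_*=0.47314\ldots$ is given by an explicit cotangent equation.
This constant cannot be lowered. Then we take parallel diagonals and nested
shape-regular fine meshes of size $h$, and assume that the wanted eigenvalues are
separated from the others. As $H\to0$ and $h/H\to0$, the local convergence factor
divided by $\tau^2$ has a limit, which we characterize by a fourth order
eigenvalue problem. For the first $k$ eigenpairs, this limit lies between $1/48$
and $c_*^2$ times $(1/\lambda_k-1/\lambda_{k+1})^{-1}$.
\end{abstract}

\section{Introduction}
The cost of a two-level eigensolver is decided by how fine its coarse mesh has to
be. An order of convergence does not settle this, since one also needs the
constant in front of it. We study that constant for the augmented subspace
method, which alternates linear solves on a fine mesh with a Rayleigh--Ritz step
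in a coarse space enlarged by a few vectors. The method originates in the
multilevel correction scheme \cite{LinXie}, and an eigenpair-wise version is
given in \cite{XuXieZhang}. Contraction by a factor $O(H^2)$ was proved for
conforming elements in \cite{Dang}; see \cite{Guan} for the Crouzeix--Raviart
element.

Feng, Guan, Xie and Zhou \cite{Feng} combined the WG method of Wang and Ye
\cite{WangYe} with a conforming linear coarse space $W_H$. They bound the
convergence factor by a gap-dependent multiple of $\eta_a^2(W_H)$, where
$\eta_a(W_H)$ is the Aubin--Nitsche constant of $W_H$, and they show that
$\eta_a(W_H)\le CH$. In their tests on the unit square, the factors for the
fourth eigenpair are often eight or more times those for the first, although
$\lambda_4/\lambda_1=4$. This leads to the question of the present paper.
\emph{Do $\eta_a(W_H)/H$ and the convergence factor divided by $H^2$ have limits,
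and what are they?}

The first part of the question is about a classical constant. On a mesh of right
isosceles triangles with legs $\tau$, explicit values of $C$ in
$\|\nabla(u-u_H)\|\le C\tau\|f\|$ come from the interpolation error on one
triangle. Natterer \cite{Natterer} obtained $0.81$, Kikuchi and Liu
\cite{KikuchiLiu} obtained $0.493$, and the formula of Kobayashi \cite{Kobayashi}
gives $0.4916$. The best constant on one triangle is numerically about $0.489$
\cite{Arbenz}, so this approach is nearly exhausted. The hypercircle method
\cite{LiuOishi,Ishizaka} gives computable upper bounds for one mesh at a time.
For bilinear elements the optimal value is $1/\pi$, see \cite{Nakao}. We know of
no earlier determination of the optimal value for linear triangular elements.

Let $\kappa=2.11351\ldots$ be the root in $(0,2\pi)$ of
\begin{equation}\label{kappa}
\kappa\cot\frac\kappa2+\frac{\kappa}{2\sqrt2}\cot\frac{\kappa}{2\sqrt2}=2,
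\qquad\text{and put}\qquad c_*=\frac1\kappa=0.47314\ldots.
\end{equation}
Let $\Omega$ be a polygon made of grid squares of side $\tau$, each cut by either
diagonal. Our first result (Theorem \ref{ThmUpper}) is that the nodal interpolant
$I_H$ satisfies
\[
\|\nabla(v-I_Hv)\|\le c_*\tau\|\Delta v\|,\qquad
\forall v\in H^2(\Omega)\cap H_0^1(\Omega).
\]
Now let $\Omega$ be a rectangle, let the diagonals be parallel, and let
$\tau\to0$ and $h/\tau\to0$ with shape-regular nested fine meshes. Theorems
\ref{ThmSharp} and \ref{ThmFactor} give
\[
\frac{\eta_a(W_H)}{\tau}\to c_*,\qquad
\frac{\rho_{H,h}}{\tau^2}\to\frac{\lambda_k}{z_0}.
\]
Here $\rho_{H,h}$ is the local convergence factor for the first $k$ eigenpairs
when $\lambda_k<\lambda_{k+1}$, or for the $k$-th alone when $\lambda_k$ is
simple. The number $z_0\in(0,\kappa^2]$ is determined by an anisotropic plate
problem on $\Omega$. The constant $c_*$ is also optimal for the Galerkin
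projection.

The proofs borrow three general devices. Adding null Lagrangians to a quadratic
form is the translation method from the theory of composites \cite{Milton}. The
passage to the limit uses the oscillating test functions of Murat and Tartar
\cite{Tartar}. The extreme eigenvalues of the linearized iteration are located
by a Birman--Schwinger argument.

Section \ref{Sec2} describes the discretization. Section \ref{Sec3} determines
the optimal constant, and Section \ref{Sec4} the limit of the convergence factor.
Section \ref{Sec5} gives explicit bounds and treats the unit square. The last
section lists what is left open.

\section{Discretization by WG finite element method}\label{Sec2}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm,
and $|v|_2^2=\|v_{xx}\|^2+2\|v_{xy}\|^2+\|v_{yy}\|^2$. Constants $C$ do not depend
on the mesh sizes. Let $X=H^2(\Omega)\cap H_0^1(\Omega)$. On every Lipschitz
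polygon one has \cite[Section 4.3.1]{Grisvard}
\begin{equation}\label{det}
\int_\Omega(v_{xx}v_{yy}-v_{xy}^2)=0,\quad\text{that is,}\quad
|v|_2=\|\Delta v\|,\qquad\forall v\in X.
\end{equation}
Except in Theorem \ref{ThmUpper}, $\Omega$ is a fixed rectangle. Then
$T=(-\Delta)^{-1}$ maps $L^2(\Omega)$ onto $X$. The Dirichlet eigenvalues are
$\lambda_1<\lambda_2\le\cdots$, with $L^2$-orthonormal eigenfunctions $u_j$.

We assume that $\overline\Omega$ is a union of squares of the grid
$\tau\mathbb Z^2$. Cutting each square by a diagonal gives the coarse mesh
$\mathcal T_H$, with $H=\sqrt2\tau$. We call $\mathcal T_H$ \emph{parallel} if
all diagonals have the direction $(1,1)$. Let $W_H\subset H_0^1(\Omega)$ be the
linear finite element space, $I_H$ the nodal interpolant and $\mathcal P_H$ the
Ritz projection.

The fine mesh $\mathcal T_h$ is a shape-regular triangulation refining
$\mathcal T_H$. Fix $r\ge0$ and $s\in\{r,r+1\}$. The WG space $V_h$ consists of
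pairs $v=\{v_0,v_b\}$, where $v_0$ is a polynomial of degree at most $r$ on each
triangle, $v_b$ is a polynomial of degree at most $s$ on each edge, and $v_b=0$
on $\partial\Omega$. Let $\Sigma(K)$ be the Raviart--Thomas space of index $r$ if
$s=r$, and $[\mathcal P_{r+1}(K)]^2$ if $s=r+1$. The weak gradient
$\nabla_wv|_K\in\Sigma(K)$ is given by
\begin{equation}\label{weakgrad}
(\nabla_wv,\mathbf q)_K=-(v_0,\nabla\cdot\mathbf q)_K
+\langle v_b,\mathbf q\cdot\mathbf n\rangle_{\partial K},
\qquad\forall\mathbf q\in\Sigma(K).
\end{equation}
The form $a_h(u,v)=(\nabla_wu,\nabla_wv)$ is an inner product on $V_h$
\cite{WangYe}. Orthogonality, adjoints and norms in $V_h$ always refer to it. The
WG eigenpairs satisfy
\[
a_h(\bar u_j,v)=\bar\lambda_j\,((\bar u_j)_0,v_0),\quad\forall v\in V_h,
\qquad\bar\lambda_1\le\bar\lambda_2\le\cdots .
\]
Let $Q_h=\{Q_0,Q_b\}$ denote the $L^2$ projections on triangles and edges. For
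$w\in W_H$ we have $\nabla_wQ_hw=\nabla w$. We use this isometry to regard $W_H$
as a subspace of $V_h$, also when $r=0$.

Define $J:V_h\to L^2(\Omega)$ by $Jv=v_0$. Its adjoint $T_h=J^*$ is the WG
solution operator. The operators $K_h=JT_h$ on $L^2(\Omega)$ and
$\widehat T_h=T_hJ$ on $V_h$ are self-adjoint, with nonzero eigenvalues
$1/\bar\lambda_j$. Define compact self-adjoint operators on $L^2(\Omega)$ by
\[
(G_Hf,f)=\tau^{-2}\min_{w\in W_H}\|\nabla Tf-\nabla w\|^2,\qquad
(G_{H,h}f,f)=\tau^{-2}\min_{w\in W_H}\|\nabla_wT_hf-\nabla w\|^2 .
\]
The best constant in $\|\nabla(Tf-\mathcal P_HTf)\|\le\eta(W_H)\|f\|$ and its WG
counterpart from \cite{Feng} are
\[
\eta(W_H)=\tau\|G_H\|^{1/2},\qquad \eta_a(W_H)=\tau\|G_{H,h}\|^{1/2}.
\]

\begin{lemma}\label{LemWG}
We have $\|K_h-T\|\le Ch$, $|\eta_a(W_H)-\eta(W_H)|\le Ch$ and
$\|G_{H,h}-G_H\|\le Ch/\tau$.
\end{lemma}
\begin{proof}
Let $u=Tf$ and $\mathbf p=\nabla_wT_hf$. Testing with $\{0,v_b\}$ and
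$\{v_0,0\}$ shows that $\mathbf p\in H(\operatorname{div})$ and
$-\nabla\cdot\mathbf p=Q_0f$. Let $\Pi_h$ be the canonical commuting interpolant
of the mixed method \cite{BBF}. Then $\mathbf p-\Pi_h\nabla u$ is divergence
free. It is therefore orthogonal to $\nabla u$ and, by \eqref{weakgrad}, to
$\mathbf p$. Hence
\[
\|\nabla_wT_hf-\nabla Tf\|\le\|\nabla u-\Pi_h\nabla u\|\le Ch\|f\|.
\]
The three claims follow, because $(K_hf,f)=\|\nabla_wT_hf\|^2$,
$(Tf,f)=\|\nabla Tf\|^2$ and $\|G_H\|\le C$.
\end{proof}

\section{The optimal constant of the coarse space}\label{Sec3}
\subsection{Three families of ridge functions}
For real $z<4\pi^2$ put
\begin{equation}\label{profile}
\Gamma(z)=\sum_{n\ge1}\frac{2z}{4\pi^2n^2-z}=1-\frac{\sqrt z}2\cot\frac{\sqrt z}2,
\qquad
\varphi_z(t)=1-\sum_{n\ge1}\frac{2z\cos2\pi nt}{4\pi^2n^2-z}.
\end{equation}
For $z\ne0$ and $0\le t\le1$, the second series sums to
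$\sqrt z\cos(\sqrt z(t-\frac12))/(2\sin\frac{\sqrt z}2)$. Thus $\varphi_z$ is
even, $1$-periodic and Lipschitz, has mean value one, and satisfies
\[
\varphi_z(0)=1-\Gamma(z),\qquad\varphi_z''=-z\varphi_z\ \text{ on }(0,1).
\]
The function $\Gamma$ increases strictly from $-\infty$ to $\infty$. Equation
\eqref{kappa} says that $z_*=\kappa^2=c_*^{-2}$ solves
\begin{equation}\label{zstar}
2\Gamma(z_*)+\Gamma(z_*/2)=1.
\end{equation}

Consider the parallel mesh of the plane with $\tau=1$, and let $I$ be its nodal
interpolant. Its edges lie on the lines $\mathbf n_j\cdot\mathbf x\in\mathbb Z$,
where
\[
\mathbf n_1=(1,0),\qquad\mathbf n_2=(0,1),\qquad\mathbf n_3=(1,-1).
\]
Set $\mathbf N_j=\mathbf n_j\otimes\mathbf n_j/|\mathbf n_j|^2$ and
\[
\Gamma_j=\Gamma(z/|\mathbf n_j|^2),\qquad
\chi_j(\mathbf x)=\varphi_{z/|\mathbf n_j|^2}(\mathbf n_j\cdot\mathbf x),\qquad
q_j(\mathbf x)=\tfrac12\,\mathbf x\cdot\mathbf N_j\mathbf x .
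\]
Let $\phi_j$ be the $1$-periodic $C^2$ function of $\mathbf n_j\cdot\mathbf x$
which vanishes at the nodes and satisfies $\Delta\phi_j=\chi_j-1$. Then
$\psi_j=q_j+\phi_j$ satisfies
\begin{equation}\label{ridge}
D^2\psi_j=\chi_j\mathbf N_j,\qquad z\,\nabla(\psi_j-I\psi_j)=-\nabla\chi_j .
\end{equation}
To see the second identity, note that $\mathbf n_j\cdot\mathbf x$ takes two
consecutive integer values at the vertices of each triangle. So $I$ acts on
$\psi_j$ as one-dimensional interpolation. In one dimension, if
$\Psi''=\varphi_\zeta$, then $(\Psi-I\Psi)'$ is the primitive of $\varphi_\zeta$
with mean zero on $(0,1)$. Hence $\zeta(\Psi-I\Psi)'=-\varphi_\zeta'$.

\subsection{The upper bound}
In this subsection $z=z_*$. We put
\[
\sigma=1+\Gamma(z_*/2)=2-2\Gamma(z_*),\qquad
g_1=\varphi_{z_*}-1,\qquad g_2=\varphi_{z_*/2}-1,
\]
\[
m_1=-(\sigma-1)g_1-(1-\tfrac\sigma2)g_2,\qquad m_2=\tfrac\sigma2\,g_2 .
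\]
The functions $g_i$ and $m_i$ have mean zero and are symmetric about $t=\frac12$.
We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(0,1)$.

\begin{lemma}\label{LemNumbers}
We have $4.466<z_*<4.5$, $1<\sigma<1.2$ and $\|m_i\|_{L^2(0,1)}<0.074$ for $i=1,2$.
\end{lemma}
\begin{proof}
For $0<\zeta<4\pi^2$ let $d=1-\zeta/(4\pi^2)$. The series \eqref{profile} give
\begin{equation}\label{Gammabounds}
0\le\Gamma(\zeta)-\frac\zeta{12}-\frac{\zeta^2}{720}\le\frac{\zeta^3}{30240\,d},
\qquad\Gamma(\zeta)\le\frac{\zeta}{12\,d},\qquad
\|\varphi_\zeta-1\|\le\frac{\zeta}{\sqrt{720}\,d}.
\end{equation}
So $2\Gamma(\zeta)+\Gamma(\zeta/2)$ is below $0.9999$ at $\zeta=4.466$ and above
$1.0007$ at $\zeta=4.5$. With $z_*<4.5$ we get $\Gamma(z_*/2)<0.2$,
$\|g_1\|<0.19$ and $\|g_2\|<0.089$. Therefore
$\|m_1\|\le0.19(\sigma-1)+0.089(1-\sigma/2)\le0.0736$ and $\|m_2\|\le0.0534$.
\end{proof}

Let $Y=(0,1)^2$ be cut along $x=y$. With
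$[u,v]=u_{xx}v_{yy}+u_{yy}v_{xx}-2u_{xy}v_{xy}$, define on $H^2(Y)$
\[
F(u,v)=\int_Y\Big(\Delta u\,\Delta v-\sigma[u,v]
-z_*\nabla(u-Iu)\cdot\nabla(v-Iv)\Big).
\]
We shall also use the mixed difference
\[
\delta(v)=v(1,1)-v(1,0)-v(0,1)+v(0,0)=\int_Yv_{xy}.
\]
On a horizontal unit segment $e$, parametrized by increasing $x$, we write
$\partial_t=\partial_x$ and $\partial_n=\partial_y$. On a vertical one the roles
of $x$ and $y$ are exchanged. Let $\epsilon_e=1$ for the top and right sides of
$Y$, and $\epsilon_e=-1$ for the other two.

The extremal function will be $u_*=\psi_1+\psi_2-\psi_3$. By \eqref{ridge}, its
Hessian is Lipschitz and $\delta(u_*)=\frac12$. On each side of $Y$,
\begin{equation}\label{sides}
\partial_t^2u_*=\tfrac12+g_1-\tfrac12g_2,\qquad
\partial_t\partial_nu_*=\tfrac12+\tfrac12g_2,\qquad
\Delta u_*=\tfrac\sigma2+g_1-g_2 .
\end{equation}

\begin{lemma}\label{LemResidual}
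For all $v\in H^2(Y)$,
\[
F(u_*,v)=\sum_{e\subset\partial Y}\epsilon_e
\big(\langle m_1,\partial_nv\rangle_e+\langle m_2,\partial_tv\rangle_e\big).
\]
\end{lemma}
\begin{proof}
Let $f_*=\Delta u_*=\chi_1+\chi_2-\chi_3$. By \eqref{ridge},
$z_*\nabla(u_*-Iu_*)=-\nabla f_*$. The mean of $f_*$ is $\sigma/2$ on each side
and $2-(1-\Gamma(z_*/2))=\sigma$ on the diagonal. Also $\int_Y\nabla f_*=0$ by
periodicity. Since $Iv$ is the sum of an affine function and
$\delta(v)\min(x,y)$, we obtain
\[
\int_Y\nabla f_*\cdot\nabla Iv
=\delta(v)\int_0^1\big(2f_*(t,t)-f_*(t,0)-f_*(0,t)\big)\,dt=\sigma\delta(v).
\]
Next we use Green's formula and the identity
\[
[u,v]=\partial_y(u_{xx}v_y-u_{xy}v_x)+\partial_x(u_{yy}v_x-u_{xy}v_y).
\]
They give
\[
F(u_*,v)=\sum_e\epsilon_e\int_e\Big((f_*-\sigma\partial_t^2u_*)\,\partial_nv
+\sigma\,\partial_t\partial_nu_*\,\partial_tv\Big)-\sigma\delta(v).
\]
By \eqref{sides}, the two coefficients are $m_1$ and $\frac\sigma2+m_2$. The
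constant part cancels the last term, because
$\sum_e\epsilon_e\int_e\partial_tv=2\delta(v)$.
\end{proof}

We now remove this residual by a quadratic form on the sides, which will cancel
between neighbouring squares. Let $\omega(t)=\frac\pi2\sin\pi t$. It has mean one,
and $\langle\omega,\cos2\pi nt\rangle=-1/(4n^2-1)$. So \eqref{profile} gives
$\langle\omega,g_1\rangle\ge\langle\omega,g_2\rangle\ge0$, and the numbers
\[
\gamma_1=\langle\omega,\tfrac12+g_1-\tfrac12g_2\rangle^{-1},\qquad
\gamma_2=\langle\omega,\tfrac12+\tfrac12g_2\rangle^{-1}
\]
lie in $(0,2]$. Define
\begin{equation}\label{edgeform}
\mathcal N_e(v)=-2\gamma_1\langle\omega',\partial_tv\rangle_e\langle m_1,\partial_nv\rangle_e
-2\gamma_2\langle\omega',\partial_nv\rangle_e\langle m_2,\partial_tv\rangle_e,
\qquad
\mathcal N(v)=\sum_{e\subset\partial Y}\epsilon_e\mathcal N_e(v).
\end{equation}

\begin{lemma}\label{LemCell}
For all $v\in H^2(Y)$ we have $F(v,v)\ge\mathcal N(v)$. This remains true, with
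the same $\mathcal N$, if $Y$ is cut by the other diagonal.
\end{lemma}
\begin{proof}
\emph{Step 1: reduction to $\delta(v)=0$.} By \eqref{sides} and integration by
parts, on every side
\[
-\gamma_1\langle\omega',\partial_tu_*\rangle_e
=-\gamma_2\langle\omega',\partial_nu_*\rangle_e=1 .
\]
Also by \eqref{sides}, $\partial_tu_*$ and $\partial_nu_*$ are antisymmetric
about the midpoint of $e$ up to additive constants. They are thus orthogonal to
$m_1$ and $m_2$. Lemma \ref{LemResidual} now shows that the symmetric bilinear
form of $\mathcal N$ satisfies $\mathcal N(u_*,v)=F(u_*,v)$ for all $v$. Hence
$F(v,v)-\mathcal N(v)$ does not change when a multiple of $u_*$ is added to $v$.
Since $\delta(u_*)\ne0$, we may assume that $\delta(v)=0$.

\emph{Step 2: a lower bound for $F$.} Now $Iv$ is affine, so
$p=\partial_x(v-Iv)$ belongs to $H^1(Y)$. Its average $\bar p(y)=\int_0^1p\,dx$
vanishes at $y=0$ and $y=1$. The one-dimensional Poincar\'e and Friedrichs
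inequalities give
\[
\|p\|^2=\|p-\bar p\|^2+\|\bar p\|^2\le\pi^{-2}\big(\|v_{xx}\|^2+\|v_{xy}\|^2\big).
\]
The $y$ derivative is treated in the same way, so
$\|\nabla(v-Iv)\|^2\le\pi^{-2}|v|_2^2$. Moreover,
\[
(\Delta v)^2-\sigma[v,v]=v_{xx}^2+v_{yy}^2-2(\sigma-1)v_{xx}v_{yy}+2\sigma v_{xy}^2
\ge(2-\sigma)|D^2v|^2.
\]
By Lemma \ref{LemNumbers},
\begin{equation}\label{Flower}
F(v,v)\ge\big(0.8-4.5/\pi^2\big)|v|_2^2\ge0.34\,|v|_2^2 .
\end{equation}

\emph{Step 3: an upper bound for $\mathcal N$.} This bound does not use
$\delta(v)=0$, and by density we may take $v$ smooth. Let $M_i$ be the primitive
of $m_i$ which vanishes at $0$ and $1$. It is a series in the functions
$\sin2\pi nt$. So it is antisymmetric about $\frac12$, and
$\|M_i\|\le\|m_i\|/(2\pi)$. Let $n(y)$ be the value of $\mathcal N_e(v)$ for
$e=(0,1)\times\{y\}$. Differentiating in $y$ and integrating by parts in $x$, we
find
\begin{align*}
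\tfrac12n'(y)={}&\gamma_1\langle\omega,v_{xx}\rangle\langle m_1,v_{yy}\rangle
+\gamma_2\langle M_2,v_{xx}\rangle\langle\omega',v_{yy}\rangle\\
&+\gamma_2\langle\omega,v_{xy}\rangle\langle m_2,v_{xy}\rangle
+\gamma_1\langle M_1,v_{xy}\rangle\langle\omega',v_{xy}\rangle .
\end{align*}
In each line, the first product involves only the parts of the second derivatives
which are symmetric about $x=\frac12$. The second product involves only the
antisymmetric parts. Since $\|\omega'\|=\pi\|\omega\|$, all the numbers
$\|\omega\|\|m_i\|$ and $\|\omega'\|\|M_i\|$ are at most
$b:=0.074\|\omega\|=0.074\,\pi/\sqrt8$. With norms taken on the segment,
\[
|n'(y)|\le4b\big(\|v_{xx}\|\|v_{yy}\|+\|v_{xy}\|^2\big)
\le2b\int_0^1|D^2v|^2\,dx .
\]
We integrate in $y$ and add the same estimate for the vertical sides. This gives
\[
|\mathcal N(v)|\le4b\,|v|_2^2\le0.33\,|v|_2^2 ,
\]
and together with \eqref{Flower} it proves the first claim.

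\emph{Step 4: the other diagonal.} It suffices to show that $\mathcal N$ is
invariant under $x\mapsto1-x$. On the horizontal sides, the two factors of the
first product in \eqref{edgeform} are unchanged, and the two factors of the
second both change sign. The vertical sides are exchanged, and $\partial_nv$
changes sign on them. So their contribution is unchanged as well.
\end{proof}

\begin{theorem}\label{ThmUpper}
Let $\Omega$ be a bounded Lipschitz polygon made of squares of the grid
$\tau\mathbb Z^2$, each cut by either diagonal. Then
\begin{equation}\label{main}
\|\nabla(v-I_Hv)\|\le c_*\tau\|\Delta v\|,\qquad\forall v\in X.
\end{equation}
If $\Omega$ is a rectangle, then $\eta(W_H)\le c_*\tau$ and
$\eta_a(W_H)\le c_*\tau+Ch$.
\end{theorem}
\begin{proof}
By scaling, assume that $\tau=1$. We sum Lemma \ref{LemCell} over all squares.
Since $\nabla v\in H^1(\Omega)^2$, the terms $\mathcal N_e(v)$ cancel on interior
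sides. On boundary sides $\partial_tv=0$, so $\mathcal N_e(v)=0$. The integral of
$[v,v]$ vanishes by \eqref{det}. What remains is
$\|\Delta v\|^2-z_*\|\nabla(v-I_Hv)\|^2\ge0$. The other claims follow from
$Tf\in X$ and Lemma \ref{LemWG}.
\end{proof}

\subsection{The limit form and optimality}
From now on $\Omega$ is a rectangle and $\mathcal T_H$ is parallel. The Hessian
of any function or distribution has the unique decomposition
$D^2w=\sum_j(L_jw)\mathbf N_j$, where
\[
L_1w=w_{xx}+w_{xy},\qquad L_2w=w_{yy}+w_{xy},\qquad L_3w=-2w_{xy}.
\]
In particular $\sum_jL_j=\Delta$. For $z<4\pi^2$ and $w,v\in X$, define
\begin{align}
\Phi_{z,\tau}(w,v)&=(\Delta w,\Delta v)
-z\tau^{-2}\big(\nabla(w-\mathcal P_Hw),\nabla(v-\mathcal P_Hv)\big),\nonumber\\
\Phi_z(w,v)&=(\Delta w,\Delta v)-\sum_{j=1}^3\Gamma_j\,(L_jw,L_jv).\label{Phi}
\end{align}
Note that $\Phi_{z,\tau}(Tf,Tg)=((I-zG_H)f,g)$. Let $A_z$ be the operator on
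$L^2(\Omega)$ with $\Phi_z(Tf,Tg)=(A_zf,g)$.

We write $g^\tau(\mathbf x)=g(\mathbf x/\tau)$ and define $R_\tau:X\to X$ by
\[
\Delta R_\tau w=\sum_j(L_jw)\,\chi_j^\tau .
\]
These operators are uniformly bounded. Since $\chi_j$ has mean one,
$R_\tau w\rightharpoonup w$ in $X$.

\begin{lemma}\label{LemCorrector}
Fix $z<4\pi^2$ and $w\in X$. If $v_\tau\rightharpoonup v$ in $X$ as $\tau\to0$,
then $\Phi_{z,\tau}(R_\tau w,v_\tau)\to\Phi_z(w,v)$.
\end{lemma}
\begin{proof}
\emph{Step 1.} Let $y_\tau\in W_H$ converge in $L^2$ to $y\in X$, and suppose
that the measures $D^2y_\tau$ have bounded total variation. We claim that for
$\alpha\in C_c^\infty(\Omega)$,
\begin{equation}\label{edgelimit}
-\big(\nabla(\alpha\chi_j^\tau),\nabla y_\tau\big)\to(\alpha,\Delta y-\Gamma_jL_jy).
\end{equation}
The gradient of $y_\tau$ jumps only in the normal direction. So the measure
$\mu_i=L_iy_\tau$ is carried by the edges perpendicular to $\mathbf n_i$, with
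constant density on each edge. The left side of \eqref{edgelimit} equals
$\sum_i\int\alpha\chi_j^\tau\,d\mu_i$. The mean of $\chi_j^\tau$ on an edge
perpendicular to $\mathbf n_i$ is $1$ if $i\ne j$, and $1-\Gamma_j$ if $i=j$.
Replacing $\chi_j^\tau$ by these means causes an error $O(\tau)$, because
$\alpha$ varies by $O(\tau)$ along an edge. Since $\mu_i\to L_iy$ as
distributions, the claim follows.

\emph{Step 2.} Let $\xi_j=\nabla(\psi_j-I\psi_j)$, which is bounded and periodic,
and let $\Xi_\tau=\sum_j(L_jw)\xi_j^\tau$. We show that
\begin{equation}\label{profilelimit}
\tau^{-1}\nabla(R_\tau w-I_HR_\tau w)-\Xi_\tau\to0\quad\text{in }L^2 .
\end{equation}
First,
\[
\tau^{-1}\nabla(w-I_Hw)-\sum_j(L_jw)\big(\nabla(q_j-Iq_j)\big)^\tau\to0 .
\]
This follows from Taylor's formula if $w\in C^3(\overline\Omega)$, and by density
and uniform boundedness if $w\in H^2(\Omega)$. Second, let $\alpha\in L^2(\Omega)$
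and let $p_\tau\in X$ solve $\Delta p_\tau=\alpha(\chi_j^\tau-1)$. Then
\[
\tau^{-1}\nabla(p_\tau-I_Hp_\tau)-\alpha(\nabla\phi_j)^\tau\to0 .
\]
Again it suffices to take $\alpha\in C_c^\infty(\Omega)$. In that case
$\|\Delta(p_\tau-\tau^2\alpha\phi_j^\tau)\|=O(\tau)$ and
$I_H(\alpha\phi_j^\tau)=0$, which gives the limit. Adding these relations with
$\alpha=L_jw$ proves \eqref{profilelimit}.

\emph{Step 3.} Let $y_\tau\in W_H$ with $\|\nabla y_\tau\|\le1$. Then
$\tau y_\tau\to0$, and the total variation of $D^2(\tau y_\tau)$ is at most
$C\|\nabla y_\tau\|_{L^1}$. For $\alpha\in C_c^\infty(\Omega)$, \eqref{ridge} and
\eqref{edgelimit} give
\[
z(\alpha\xi_j^\tau,\nabla y_\tau)
=-\big(\nabla(\alpha\chi_j^\tau),\nabla(\tau y_\tau)\big)+O(\tau)\to0 .
\]
The lemma is trivial for $z=0$, so assume that $z\ne0$. By density,
$(\Xi_\tau,\nabla y_\tau)\to0$ for every such sequence. Thus the $L^2$ projection
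of $\Xi_\tau$ onto $\nabla W_H$ tends to zero, and \eqref{profilelimit} also
holds with $\mathcal P_H$ in place of $I_H$.

\emph{Step 4.} By Galerkin orthogonality, we may replace
$v_\tau-\mathcal P_Hv_\tau$ in $\Phi_{z,\tau}$ by $v_\tau-I_Hv_\tau$, whose
gradient is $O(\tau)$ in $L^2$. By Step 3 and \eqref{ridge},
\[
\Phi_{z,\tau}(R_\tau w,v_\tau)=\sum_j\Lambda_{j,\tau}(L_jw)+o(1),\qquad
\Lambda_{j,\tau}(\alpha)=(\alpha\chi_j^\tau,\Delta v_\tau)
+\big(\alpha\nabla(\chi_j^\tau),\nabla(v_\tau-I_Hv_\tau)\big).
\]
The functionals $\Lambda_{j,\tau}$ are uniformly bounded on $L^2(\Omega)$. For
$\alpha\in C_c^\infty(\Omega)$, Green's formula gives
\[
\Lambda_{j,\tau}(\alpha)=-\big(\nabla(\alpha\chi_j^\tau),\nabla I_Hv_\tau\big)+O(\tau).
\]
By scaling, the jump of $\nabla I_Hv_\tau$ across an edge is at most $C$ times
the $H^2$ seminorm of $v_\tau$ on the two adjacent triangles. There are
$O(\tau^{-2})$ edges, each of length $O(\tau)$. So $D^2I_Hv_\tau$ has total
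variation at most $C|v_\tau|_2$. Also $I_Hv_\tau\to v$ in $L^2$. Step 1 gives
$\Lambda_{j,\tau}(\alpha)\to(\alpha,\Delta v-\Gamma_jL_jv)$, and by density this
holds for all $\alpha\in L^2(\Omega)$. Taking $\alpha=L_jw$ and summing over $j$
ends the proof.
\end{proof}

\begin{theorem}\label{ThmSharp}
Let $\Omega$ be a rectangle and $\mathcal T_H$ parallel. Let $\tau\to0$ and
$h/\tau\to0$.
\begin{enumerate}
\item[(a)] For each fixed $j$, the $j$-th largest eigenvalues of $G_H$ and of
$G_{H,h}$ tend to $c_*^2$. In particular, $\eta(W_H)/\tau\to c_*$ and
$\eta_a(W_H)/\tau\to c_*$.
\item[(b)] For $z<z_*$, the spectrum of $A_z$ lies between $1$ and $1-z/z_*$, and
$(I-zG_{H,h})^{-1}\to A_z^{-1}$ in the weak operator topology.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{LemWG} it suffices to treat $G_H$. Theorem \ref{ThmUpper} gives
$0\le G_H\le1/z_*$.

(a) Let $z_*<z<4\pi^2$ and $0\ne\alpha\in C_c^\infty(\Omega)$, and put
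$w_n=n^{-2}\alpha\cos n(x+y)$. As $n\to\infty$, the functions $L_1w_n$, $L_2w_n$
and $-L_3w_n$ all equal $\Delta w_n+o(1)$ in $L^2$. By \eqref{zstar},
\[
\Phi_z(w_n,w_n)/\|\Delta w_n\|^2\to1-2\Gamma(z)-\Gamma(z/2)<0 .
\]
Using $j$ functions $\alpha$ with disjoint supports, we obtain a $j$-dimensional
space on which $\Phi_z$ is negative definite. By Lemma \ref{LemCorrector},
$\Phi_{z,\tau}(R_\tau\cdot,R_\tau\cdot)$ is negative definite on it for small
$\tau$. So $G_H$ has at least $j$ eigenvalues above $1/z$. Now let
$z\downarrow z_*$.

(b) For $f\in L^2(\Omega)$ put $f_\tau=-\Delta R_\tau Tf$, so that
$f_\tau\rightharpoonup f$. By Lemma \ref{LemCorrector},
$((I-zG_H)f_\tau,g_\tau)\to(A_zf,g)$ whenever $g_\tau\rightharpoonup g$. This
implies that $(I-zG_H)f_\tau\to A_zf$ strongly. The spectrum of $I-zG_H$ lies
between $1$ and $1-z/z_*$. Taking $g_\tau=f_\tau$ and using the weak lower
semicontinuity of the norm, we see that $A_z$ is coercive. Finally,
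$(I-zG_H)^{-1}A_zf-f_\tau\to0$, so $(I-zG_H)^{-1}A_zf\rightharpoonup f$. This is
the asserted convergence, and the bounds on the inverses pass to the weak limit.
\end{proof}

\begin{remark}
Since $\tau^2G_H=T-\mathcal P_HT$, we also obtain
$\|Tf-\mathcal P_HTf\|\le c_*^2\tau^2\|f\|$ on a rectangle, and
$c_*^2=0.22386\ldots$ is optimal. The eigenvalue bound of Liu and Oishi
\cite{LiuOishi} therefore holds on these meshes in the form
$\lambda_j\ge\lambda_{j,H}/(1+c_*^2\tau^2\lambda_{j,H})$, where $\lambda_{j,H}$
are the conforming eigenvalues in $W_H$.
\end{remark}

\section{Augmented subspace method and its convergence factor}\label{Sec4}
We treat both algorithms of \cite{Feng}, with the following index sets and
assumptions.
\begin{itemize}
\item Algorithm 1 computes the first $k$ eigenpairs. Here
$\mathcal I=\{1,\dots,k\}$, and we assume that $\lambda_k<\lambda_{k+1}$.
\item Algorithm 2 computes the $k$-th eigenpair. Here $\mathcal I=\{k\}$, and we
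assume that $\lambda_k$ is simple.
\end{itemize}
Given $\widehat u_i\in V_h$, $i\in\mathcal I$, one step computes the Ritz pairs
of the WG problem in
\[
V=W_H+\operatorname{span}\{\widehat u_i:i\in\mathcal I\}.
\]
Algorithm 1 keeps the $k$ lowest Ritz vectors. Algorithm 2 keeps the normalized
Ritz vector with the largest component along $\widehat u_k$. The new
$\widehat u_i$ are, up to scaling, the images of the kept vectors under
$\widehat T_h$.

Let $U_h=\operatorname{span}\{\bar u_i:i\in\mathcal I\}$ and $V_*=W_H+U_h$. Let
$Z=V_*^\perp$, with orthogonal projection $P_Z$. By Lemma \ref{LemWG}, for small
$h$ the $\bar\lambda_i$ with $i\in\mathcal I$ are uniformly separated from the
other WG eigenvalues. So we can define the self-adjoint operators
\[
S_i=\bar\lambda_iP_Z\widehat T_h(I-\bar\lambda_i\widehat T_h)^{-1}\big|_Z,
\qquad i\in\mathcal I,
\]
where the inverse is taken on $U_h^\perp\supset Z$. If $W_H\cap U_h=\{0\}$, then
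$V_h=W_H\oplus U_h\oplus Z$, and the augmented subspaces near $V_*$ are
parametrized by
\[
V(E)=W_H+\operatorname{span}\{\bar u_i+e_i:i\in\mathcal I\},\qquad
E=(e_i)_{i\in\mathcal I},\quad e_i\in Z .
\]

\begin{lemma}\label{LemLinear}
Assume that $W_H\cap U_h=\{0\}$ and $\|S_k\|<1$. For $\widehat u_i$ near
$\bar u_i$, one step is a smooth map $V(E)\mapsto V(E^+)$ with
\[
e_i^+=S_i(I+S_i)^{-1}e_i+O(\|E\|^2),\qquad i\in\mathcal I .
\]
\end{lemma}
\begin{proof}
The Ritz values of $V_*$ are the $\bar\lambda_i$, $i\in\mathcal I$, together with
those of $V_*\cap U_h^\perp$. For Algorithm 1, the latter are at least
$\bar\lambda_{k+1}$. For Algorithm 2, they differ from $\bar\lambda_k$. Indeed,
suppose that $x\in V_*\cap U_h^\perp$ and $y=(I-\bar\lambda_k\widehat T_h)x\in Z$.
Then $0=P_Zx=(I+S_k)y$, so $y=0$ and $x=0$.

The span $U(E)$ of the kept Ritz vectors thus belongs to an isolated group of
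Ritz values. It depends smoothly on $E$, and $U(0)=U_h$. So it has a basis
$x_i=\bar u_i+d_i$ with $d_i\perp U_h$ and $d_i=O(\varepsilon)$, where
$\varepsilon=\|E\|$.

For any vectors $p_i=O(\varepsilon)$, the space
$W_H+\operatorname{span}\{\bar u_i+p_i\}$ has the coordinates
$P_Zp_i+O(\varepsilon^2)$. To see this, discard the $W_H$ components and invert
the matrix $I+O(\varepsilon)$ of the $U_h$ components. We apply this to the $x_i$
and to the vectors
$\bar\lambda_i\widehat T_hx_i=\bar u_i+\bar\lambda_i\widehat T_hd_i$, and get
\begin{equation}\label{coordinates}
e_i=P_Zd_i+O(\varepsilon^2),\qquad
e_i^+=\bar\lambda_iP_Z\widehat T_hd_i+O(\varepsilon^2).
\end{equation}
Let $y_i=(I-\bar\lambda_i\widehat T_h)x_i=(I-\bar\lambda_i\widehat T_h)d_i$. By
the Ritz equations, the projection of $y_i$ onto $V(E)$ lies in $U(E)$. Since
$y_i\perp U_h$ and $y_i=O(\varepsilon)$, this projection is $O(\varepsilon^2)$.
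Hence $y_i=P_Zy_i+O(\varepsilon^2)$. Inserting
$d_i=(I-\bar\lambda_i\widehat T_h)^{-1}y_i$ into \eqref{coordinates} gives
\[
e_i=(I+S_i)P_Zy_i+O(\varepsilon^2),\qquad e_i^+=S_iP_Zy_i+O(\varepsilon^2).
\]
For Algorithm 1 we have $0\le S_i\le S_k$, so all the operators $I+S_i$ are
invertible.
\end{proof}

The \emph{local convergence factor} is the spectral radius of the derivative of
this map,
\begin{equation}\label{rho}
\rho_{H,h}=\max_{i\in\mathcal I}\|S_i(I+S_i)^{-1}\|.
\end{equation}
If $\rho_{H,h}<1$, the iteration converges locally, and $\rho_{H,h}$ is the
supremum of $\limsup_\ell\|E^{(\ell)}\|^{1/\ell}$ over all orbits converging to
$V_*$ \cite[10.1.3 and 10.1.4]{Ortega}. By \eqref{coordinates}, the eigenfunction
errors $(d_i)$ have the same rate.

To state its limit, define a compact positive operator $\Theta$ on $L^2(\Omega)$
by
\[
\Theta u_j=\theta_ju_j,\qquad
\theta_j=1\ \ (j\in\mathcal I),\qquad
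\theta_j=\lambda_k/\lambda_j\ \ (j\notin\mathcal I).
\]
For $z<z_*$, let $\beta_1(z)\ge\beta_2(z)\ge\cdots>0$ be the eigenvalues of
$B(z)=\Theta^{1/2}A_z^{-1}\Theta^{1/2}$. Equivalently, they are the eigenvalues
of the following problem: find $0\ne w\in X$ such that
\begin{equation}\label{plate}
(\Theta\Delta w,\Delta v)=\beta\,\Phi_z(w,v),\qquad\forall v\in X .
\end{equation}
For Algorithm 2 the left side is $\lambda_k(\nabla w,\nabla v)$, so \eqref{plate}
is the buckling problem of an anisotropic plate.

We have $\beta_j(0)=\theta_j$. Recall that $\Gamma$ increases strictly from
$-\infty$, and note that $\sum_j\|L_jw\|^2\ge\frac13\|\Delta w\|^2$. By the
min-max principle, each $\beta_j$ is continuous and strictly increasing, and it
tends to zero as $z\to-\infty$. Set
\[
z_+=\sup\{z<z_*:\beta_{k+1}(z)<1\}\in(0,z_*].
\]
For Algorithm 2 with $k\ge2$, let $z_-<0$ be the root of $\beta_{k-1}(z)=1$, and
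put $z_0=\min(z_+,|z_-|)$. In all other cases put $z_0=z_+$.

\begin{theorem}\label{ThmFactor}
Let $\Omega$ be a rectangle and $\mathcal T_H$ parallel. Assume that
$\lambda_k<\lambda_{k+1}$ for Algorithm 1, or that $\lambda_k$ is simple for
Algorithm 2. Then the hypotheses of Lemma \ref{LemLinear} hold for small $\tau$
and $h/\tau$, and
\[
\frac{\rho_{H,h}}{\tau^2}\to\frac{\lambda_k}{z_0}
\qquad\text{as }\tau\to0\text{ and }h/\tau\to0 .
\]
The limit is the same for both WG families and for every fixed degree $r$.
\end{theorem}
\begin{proof}
Write $G=G_{H,h}=\tau^{-2}JP^\perp T_h$, where $P^\perp$ projects $V_h$ onto
$W_H^\perp$. Let $U^0=JU_h$. Then $T_h$ maps $U^0$ bijectively onto $U_h$, and
$y\perp U_h$ if and only if $Jy\perp U^0$. We have $S_k=\bar\lambda_k\tau^2S$ with
\[
S=\tau^{-2}P_ZT_h(I-\bar\lambda_kK_h)^{-1}J\big|_Z ,
\]
where the inverse is taken on $(U^0)^\perp$. This inverse is uniformly bounded,
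and $\|P_ZT_h\|^2\le\tau^2\|G\|$. Hence $\|S\|\le C_0$ for some constant $C_0$.
In particular $\|S_k\|<1$ for small $\tau$, and \eqref{rho} gives
\begin{equation}\label{rhoS}
\rho_{H,h}=\bar\lambda_k\tau^2\|S\|\,(1+O(\tau^2)).
\end{equation}

\emph{Step 1: a compact operator which converges in norm.} Let $\Theta_h$ be the
identity on $U^0$ and $\bar\lambda_kK_h$ on $(U^0)^\perp$. By Lemma \ref{LemWG}
and the separation of the wanted eigenvalues, $\Theta_h\to\Theta$ in norm. Since
$\Theta^{1/2}$ is compact, Theorem \ref{ThmSharp}(b) implies that for each
$z<z_*$,
\[
B_h(z):=\Theta_h^{1/2}(I-zG)^{-1}\Theta_h^{1/2}\to B(z)\quad\text{in norm}.
\]
So the eigenvalues $\beta_j^h(z)$ of $B_h(z)$ tend to $\beta_j(z)$. For any
$z_1<z_*$ they are eventually defined, continuous and nondecreasing on
$(-\infty,z_1]$. Moreover, $1$ is an eigenvalue of $B_h(z)$ if and only if
\begin{equation}\label{BS}
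(I-\Theta_h)p=zGp\quad\text{for some }0\ne p\in L^2(\Omega).
\end{equation}

Fix $z\in(0,z_+)$. Then $\beta_k(z)>1>\beta_{k+1}(z)$, so \eqref{BS} eventually
fails. Any nonzero $p\in U^0$ with $T_hp\in W_H$ would satisfy \eqref{BS}.
Therefore $W_H\cap U_h=\{0\}$.

\emph{Step 2: for $z\ne0$, \eqref{BS} holds if and only if $1/z$ is an eigenvalue
of $S$.} Suppose that \eqref{BS} holds. Write $p=f+g$ with $f\perp U^0$ and
$g\in U^0$, and put $y=\tau^{-2}P^\perp T_hp$. Then
$zJy=(I-\bar\lambda_kK_h)f\perp U^0$, so $y\in Z$. It follows that
\[
y=\tau^{-2}P_ZT_hf=zSy .
\]
If $y=0$, then $f=0$ and $T_hg\in W_H\cap U_h$, which forces $p=0$. So $y\ne0$.

Conversely, let $0\ne y=zSy$ and put $f=z(I-\bar\lambda_kK_h)^{-1}Jy$. Choose
$g\in U^0$ such that $T_h(f+g)\in W_H\oplus Z$. Then
$P^\perp T_h(f+g)=P_ZT_hf=\tau^2y$, so $p=f+g$ satisfies \eqref{BS}.

\emph{Step 3: the largest eigenvalue $s_+$ of $S$ tends to $1/z_+$.} Take
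$0<\epsilon<\min(1/C_0,z_+/2)$. Eventually
$\beta_k^h(\epsilon)>1>\beta_{k+1}^h(z_+-\epsilon)$. By monotonicity, \eqref{BS}
then fails for all $z\in[\epsilon,z_+-\epsilon]$. Since $\|S\|<1/\epsilon$, Step 2
gives $s_+\le1/(z_+-\epsilon)$.

For the lower bound, suppose first that $z_+<z_*$. For small $\epsilon$ we have
$\beta_{k+1}(z_++\epsilon)>1$. So $\beta_{k+1}^h$ eventually takes the value $1$
in $(z_+-\epsilon,z_++\epsilon)$, and $s_+\ge1/(z_++\epsilon)$.

Suppose now that $z_+=z_*$. Consider the vectors $y\in W_H^\perp$ which are
orthogonal to $\bar u_1,\dots,\bar u_k$. They lie in $Z$ and satisfy
$a_h(Sy,y)\ge\tau^{-2}\|Jy\|^2$. They form a subspace of codimension at most $k$
in $W_H^\perp$. On $W_H^\perp$, the form $\tau^{-2}\|Jy\|^2$ has the same nonzero
eigenvalues as $G$. Thus $s_+$ is at least the $(k+1)$-th largest eigenvalue of
$G$, which tends to $1/z_*$ by Theorem \ref{ThmSharp}(a).

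\emph{Step 4: the negative eigenvalues.} For Algorithm 1, and for $k=1$, we have
$S\ge0$. In the remaining case, for small $\epsilon$ we eventually have
\[
\beta_k^h(-\epsilon)<1,\qquad
\beta_{k-1}^h(z_--\epsilon)<1<\beta_{k-1}^h(z_-+\epsilon).
\]
So \eqref{BS} fails on $[z_-+\epsilon,-\epsilon]$ and holds at some point of
$(z_--\epsilon,z_-+\epsilon)$. By Step 2 and $\|S\|\le C_0$, the smallest
eigenvalue of $S$ tends to $1/z_-$.

In all cases $\|S\|\to1/z_0$, and the theorem follows from \eqref{rhoS}.
\end{proof}

\section{Explicit bounds and applications to the unit square}\label{Sec5}
The estimates of \cite{Dang,Feng} contain the reciprocal of a spectral gap. The
next result shows that this factor is present in the true leading coefficient.

\begin{corollary}\label{CorGap}
Under the conditions of Theorem \ref{ThmFactor},
\begin{equation}\label{gapbounds}
\max\Big\{c_*^2\lambda_k,\ \frac1{48}\,
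\frac{\lambda_k\lambda_{k+1}}{\lambda_{k+1}-\lambda_k}\Big\}
\le\frac{\lambda_k}{z_+}\le
c_*^2\,\frac{\lambda_k\lambda_{k+1}}{\lambda_{k+1}-\lambda_k}.
\end{equation}
For Algorithm 1 these are bounds for $\lim\rho_{H,h}/\tau^2$. For Algorithm 2
with $k\ge2$ we also have $|z_-|\ge z_*(\lambda_k/\lambda_{k-1}-1)$.
\end{corollary}
\begin{proof}
Let $0<z<z_*$. By \eqref{Gammabounds} and the Cauchy--Schwarz inequality,
\[
\sum_j\Gamma_j\|L_jw\|^2\ge\frac z{12}
\Big(\|L_1w\|^2+\|L_2w\|^2+\frac12\|L_3w\|^2\Big)\ge\frac z{48}\|\Delta w\|^2 .
\]
With Theorem \ref{ThmSharp}(b), this gives $1-z/z_*\le A_z\le1-z/48$. Hence
\[
\frac{\theta_{k+1}}{1-z/48}\le\beta_{k+1}(z)\le\frac{\theta_{k+1}}{1-z/z_*}.
\]
Together with $z_+\le z_*$, this proves \eqref{gapbounds}. For $z<0$, Theorem
\ref{ThmSharp}(b) gives $\beta_{k-1}(z)\ge\theta_{k-1}/(1+|z|/z_*)$, which proves
the last claim.
\end{proof}

Now let $\Omega=(0,1)^2$. The eigenfunctions are $s_{mn}=\sin m\pi x\,\sin n\pi y$,
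and the first five eigenvalues are $2\pi^2$, $5\pi^2$, $5\pi^2$, $8\pi^2$ and
$10\pi^2$. The cases tested in \cite{Feng} are $k=1$ and $k=4$.

\begin{corollary}\label{CorSquare}
On the unit square with parallel coarse meshes, as $\tau\to0$ and $h/\tau\to0$,
both algorithms satisfy
\[
4.67<\lim\frac{\rho_{H,h}}{\tau^2}<7.37\quad(k=1),\qquad
39.9<\lim\frac{\rho_{H,h}}{\tau^2}<88.4\quad(k=4).
\]
In both cases the limit is strictly larger than that of
$\bar\lambda_k\eta_a^2(W_H)/\tau^2$, which is $4.41\ldots$ for $k=1$ and
$17.67\ldots$ for $k=4$.
\end{corollary}
\begin{proof}
The upper bounds follow from Corollary \ref{CorGap} and $z_*>4.466$. For the
lower bounds, \eqref{det} and \eqref{Phi} give
\[
\Phi_z(w,w)=\|\Delta w\|^2-\Gamma(z)\big(\|\Delta w\|^2+2(\Delta w,w_{xy})\big)
-4\Gamma(z/2)\|w_{xy}\|^2 .
\]
Take $w=s_{12}+s_{21}$ for $k=1$, and $w=s_{13}-s_{31}$ for $k=4$. Both forms in
\eqref{plate} are invariant under $(x,y)\mapsto(y,x)$ and
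$(x,y)\mapsto(1-x,1-y)$. By parity, $w$ is orthogonal to $u_1,\dots,u_k$ in both
forms. For $z>0$ and $v\in\operatorname{span}\{u_1,\dots,u_k\}$, we have
$\Phi_z(v,v)\le\|\Delta v\|^2\le(\Theta\Delta v,\Delta v)$. So, by the min-max
principle, $z_+\le z$ whenever $0<z<z_*$ and
$\Phi_z(w,w)\le\theta_{k+1}\|\Delta w\|^2$.

For $k=1$ we compute $\|\Delta w\|^2=25\pi^4/2$, $(\Delta w,w_{xy})=160\pi^2/9$
and $\|w_{xy}\|^2=2\pi^4$. For $k=4$ we have $(\Delta w,w_{xy})=0$ and
$\|w_{xy}\|^2=\frac9{100}\|\Delta w\|^2$. The conditions on $z$ become,
respectively,
\[
\Big(1+\frac{128}{45\pi^2}\Big)\Gamma(z)+\frac{16}{25}\Gamma(z/2)\ge\frac35,
\qquad\Gamma(z)+\frac9{25}\Gamma(z/2)\ge\frac15 .
\]
By \eqref{Gammabounds}, they hold at $z=4.22$ and $z=1.975$. Finally,
$2\pi^2/4.22>4.67$ and $8\pi^2/1.975>39.9$.
\end{proof}

\begin{remark}
For $r=s=0$ and $\tau=1/8,\,1/16,\,1/32,\,1/64$, the $L^2$ rates reported in
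\cite{Feng}, divided by $\tau^2$, are $3.3$, $3.6$, $3.3$, $3.1$ for the first
eigenpair. For the fourth eigenpair alone they are $22.4$, $32.2$, $36.1$,
$37.0$. These rates come from finitely many steps with particular starting
vectors and a fixed $h$, and the direction of the diagonals is not specified
there. So they need not attain our worst-case limits, and they lie below them.
The second sequence is nevertheless well above $17.67$, which is consistent with
the effect of the nearby eigenvalue $10\pi^2$ in Corollary \ref{CorSquare}.
\end{remark}

\section{Concluding remarks}
On rectangles with uniform right isosceles meshes, the optimal Aubin--Nitsche
constant of linear elements is the number $c_*$ in \eqref{kappa}. For parallel
diagonals and $h/H\to0$, the leading coefficient of the local convergence factor
of the WG augmented subspace scheme is determined by the plate problem
\eqref{plate}.

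Two cases are not covered. If the ratio $h/H$ is fixed, the WG discretization
enters at leading order, and we obtain $\eta_a(W_H)/\tau$ only up to $O(h/H)$.
For other triangle shapes the ridge functions are still available, but Lemma
\ref{LemCell} uses the square cell, and we have not proved an analogue of it.

\begin{thebibliography}{99}
\bibitem{Arbenz} P. Arbenz, Computable finite element error bounds for Poisson's
equation, IMA J. Numer. Anal., 2 (1982), 475--479.
\bibitem{BBF} D. Boffi, F. Brezzi and M. Fortin, Mixed Finite Element Methods and
Applications, Springer, 2013.
\bibitem{Dang} H. Dang, Y. Wang, H. Xie and C. Zhou, Enhanced error estimates for
augmented subspace method, arXiv:2106.00548.
\bibitem{Feng} Y. Feng, Z. Guan, H. Xie and C. Zhou, Augmented subspace scheme
for eigenvalue problem by weak Galerkin finite element method, arXiv:2401.04063.
\bibitem{Grisvard} P. Grisvard, Elliptic Problems in Nonsmooth Domains, Pitman,
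1985.
\bibitem{Guan} Z. Guan, Y. Wang, H. Xie and C. Zhou, Enhanced error estimates for
augmented subspace method with Crouzeix--Raviart element, arXiv:2405.00399.
\bibitem{Ishizaka} H. Ishizaka, Crouzeix--Raviart--Marini realisation of
computable a priori $L^2$-error bounds on anisotropic meshes, arXiv:2609.06057.
\bibitem{KikuchiLiu} F. Kikuchi and X. Liu, Estimation of interpolation error
constants for the $P_0$ and $P_1$ triangular finite elements, Comput. Methods
Appl. Mech. Engrg., 196 (2007), 3750--3758.
\bibitem{Kobayashi} K. Kobayashi, Remarkable upper bounds for interpolation error
constants on triangles, arXiv:2507.04032.
\bibitem{LinXie} Q. Lin and H. Xie, A multi-level correction scheme for
eigenvalue problems, Math. Comp., 84 (2015), 71--88.
\bibitem{LiuOishi} X. Liu and S. Oishi, Verified eigenvalue evaluation for the
Laplacian over polygonal domains of arbitrary shape, SIAM J. Numer. Anal., 51
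(2013), 1634--1654.
\bibitem{Milton} G. W. Milton, The Theory of Composites, Cambridge University
Press, 2002.
\bibitem{Nakao} M. T. Nakao, N. Yamamoto and S. Kimura, On the best constant in
the error bound for the $H_0^1$-projection into piecewise polynomial spaces,
J. Approx. Theory, 93 (1998), 491--500.
\bibitem{Natterer} F. Natterer, Berechenbare Fehlerschranken f\"ur die Methode
der finiten Elemente, Internat. Ser. Numer. Math., 28, Birkh\"auser, 1975,
109--121.
\bibitem{Ortega} J. M. Ortega and W. C. Rheinboldt, Iterative Solution of
Nonlinear Equations in Several Variables, Academic Press, 1970.
\bibitem{Tartar} L. Tartar, The General Theory of Homogenization, Springer, 2009.
\bibitem{WangYe} J. Wang and X. Ye, A weak Galerkin finite element method for
second-order elliptic problems, J. Comput. Appl. Math., 241 (2013), 103--115.
\bibitem{XuXieZhang} F. Xu, H. Xie and N. Zhang, A parallel augmented subspace
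method for eigenvalue problems, arXiv:1908.10251.
\end{thebibliography}
\end{document}
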